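\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\fb}{\overline{f}}
\newcommand{\gb}{\overline{g}}
\newcommand{\xb}{\overline{x}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newtheorem{assumption}{Assumptions}
\newtheorem{property}{Property}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A short convergence proof for weighted dual averages\\ in constrained convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Metel and Takeda proved that the method of weighted dual averages solves constrained convex problems at the rate $O(\frac{1}{\sqrt{K}})$, with no smoothness or global Lipschitz assumption. This paper gives a short, self-contained proof of their theorem. A one-line recursion for the squared distance to a primal-dual solution bounds both the iterates and the objective error, and the constraint violation is read off from the last multiplier. The resulting constants are smaller than the original ones.
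\end{abstract}

\section{Introduction}

The subject of this paper is the convex program
\begin{equation}\label{prob}
\begin{aligned}
\min_{x\in\RR^d}\ \ &f(x)\\
\text{s.t.}\ \ &f_i(x)\leq 0\quad i=1,\dots,n\\
&h_i(x)=0\quad i=1,\dots,p,
\end{aligned}
\end{equation}
in which the functions may be nonsmooth and may grow arbitrarily fast. Metel and Takeda \cite[Theorem 1]{metel} applied Nesterov's method of weighted dual averages \cite{nesterov} to a Lagrangian of \eqref{prob} with a single multiplier. They showed, with explicit constants, that the objective error and the constraint violation after $K$ iterations are both $O(\frac{1}{\sqrt{K}})$. Our aim is a simpler proof of this theorem, for the same algorithm and with no loss in the constants.

The proof in \cite{metel} follows \cite{nesterov}. It describes each iterate as the maximizer of an auxiliary function and telescopes the maximum values. One argument, based on strong concavity, then bounds the iterates. A second bounds a regularized gap function at the averaged primal and dual iterates. The gap is evaluated at two test points, one of which depends on the run and has to be estimated in turn. Dinh and Mai \cite{dinh} take the same route for a variant with one multiplier per constraint, and we know of no other proof of the theorem. For unconstrained problems, Orabona \cite{orabona} gives a brief analysis of dual averaging with normalized gradients, which takes the regret bound for follow-the-regularized-leader as an input.

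Our proof needs no auxiliary maximization, general regret theorem, gap function or averaged multiplier, and it compares the iterates with only one point. It combines two known ideas. The first is that a dual averaging step is a subgradient step followed by a pull towards the starting point. This is the stabilization viewpoint of Fang, Harvey, Portella and Friedlander \cite{fang} (see also \cite{jelassi}), and the convexity step in Property~\ref{key} is the Euclidean case of a step in their analysis of primal stabilization. For the present method the pull cancels the error of the subgradient step exactly, so there are no error terms to accumulate. The second idea is to bound the violation of an averaged iterate by the size of the multiplier, as Nedi\'c and Ozdaglar \cite{nedic} and Yu and Neely \cite{yu} do for other primal-dual methods. Here this makes the feasibility bound an immediate consequence of the boundedness of the iterates. It also saves a factor of the order of the initial distance to the solution.

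\section{Preliminaries}

We work under the hypotheses of \cite{metel}.

\begin{assumption}\label{assump}\leavevmode
\begin{enumerate}
\item The functions $f,f_1,\dots,f_n:\RR^d\to\RR$ are convex, and $h_1,\dots,h_p:\RR^d\to\RR$ are affine.
\item Some feasible point of \eqref{prob} satisfies every inequality constraint strictly.
\item The minimum in \eqref{prob} is attained at a point $x^*$.
\end{enumerate}
\end{assumption}

By the Lagrange multiplier theorem \cite[Theorem 28.2]{rockafellar}, these assumptions give a dual optimal solution with no duality gap, that is, $\mu^*\in\RR^n_+$ and $\theta^*\in\RR^p$ such that
\begin{equation}\label{kt}
f(x^*)\leq f(x)+\sum_{i=1}^n\mu_i^*f_i(x)+\sum_{i=1}^p\theta_i^*h_i(x)\qquad\text{for all }x\in\RR^d.
\end{equation}
Fix any such pair and put $\lambda^*:=\sum_i\mu_i^*+\sum_i|\theta_i^*|$. The constraint violation is measured by the convex function
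\[
\fb(x):=\max\bigl(0,f_1(x),\dots,f_n(x),|h_1(x)|,\dots,|h_p(x)|\bigr),
\]
which is nonnegative and vanishes exactly on the feasible set. The entry $0$ is redundant if $p\geq1$. It is not written in \cite{metel}, but the analysis there uses $\fb\geq0$ and $\fb(x^*)=0$, and for $p=0$ it cannot be omitted (Remark~\ref{zero}). Since $f_i\leq\fb$ and $|h_i|\leq\fb$, inequality \eqref{kt} gives
\begin{equation}\label{pen}
f(x)+\lambda^*\fb(x)-f(x^*)\geq0\qquad\text{for all }x\in\RR^d.
\end{equation}
All norms are Euclidean. We write $w=[x;\lambda]\in\RR^{d+1}$ for a primal-dual pair and $w^*:=[x^*;\lambda^*]$. Given a starting point $w_0$, let
\[
R:=\norm{w_0-w^*}\qquad\text{and}\qquad\rho:=\sqrt{R^2+1}.
\]

\section{Weighted dual method}

Algorithm~\ref{alg} is the method of \cite{metel} with its running sums written out. We also form the point $w_{K+1}$, which has no effect on the output.

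\begin{algorithm}[H]
\caption{Method of weighted dual averages}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $w_0=[x_0;\lambda_0]$ with $\lambda_0\geq0$; $\beta_0=1$
\FOR{$k=0,1,\dots,K$}
\STATE Choose $g_k\in\partial f(x_k)$ and $\gb_k\in\partial\fb(x_k)$
\STATE $G_k=[g_k+\lambda_k\gb_k;\,-\fb(x_k)]$ and $a_k=1/\norm{G_k}$
\STATE $w_{k+1}=w_0-\frac{1}{\beta_k}\sum_{j=0}^k a_jG_j$
\STATE $\beta_{k+1}=\beta_k+\frac{1}{\beta_k}$
\ENDFOR
\RETURN $\xb_{K+1}=\frac1A\sum_{k=0}^Ka_kx_k$, where $A=\sum_{k=0}^Ka_k$
\end{algorithmic}
\end{algorithm}

\noindent The last coordinate of the update says that the multiplier records the accumulated violation:
\begin{equation}\label{mult}
\sum_{j=0}^ka_j\fb(x_j)=\beta_k(\lambda_{k+1}-\lambda_0).
\end{equation}
In particular $\lambda_k\geq\lambda_0\geq0$ for all $k$. We first relate the direction $G_k$ to the error at $x_k$.

\begin{property}\label{gap}
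For $0\leq k\leq K$,
\[
\langle G_k,w_k-w^*\rangle\geq f(x_k)+\lambda^*\fb(x_k)-f(x^*)\geq0.
\]
\end{property}

\begin{proof}
The left side equals $\langle g_k,x_k-x^*\rangle+\lambda_k\langle\gb_k,x_k-x^*\rangle+(\lambda^*-\lambda_k)\fb(x_k)$. Insert the subgradient inequalities
\begin{equation}\label{sub}
\langle g_k,x_k-x^*\rangle\geq f(x_k)-f(x^*),\qquad\langle\gb_k,x_k-x^*\rangle\geq\fb(x_k),
\end{equation}
and then apply \eqref{pen}.
\end{proof}

If $G_k=0$, then $\fb(x_k)=0$ and Property~\ref{gap} gives $f(x_k)=f(x^*)$, so the method halts at a solution of \eqref{prob}. As in \cite{metel}, we set this case aside. Each $a_kG_k$ is then a unit vector, and
\[
\delta_k:=\langle a_kG_k,w_k-w^*\rangle\geq0.
\]
The next property is the main step.

\begin{property}\label{key}
For $0\leq k\leq K$,
\[
\norm{w_{k+1}-w^*}^2+\frac{2}{\beta_k}\sum_{j=0}^k\delta_j\leq\rho^2.
\]
\end{property}

\begin{proof}
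The function $\phi(w):=\rho^2-\norm{w-w^*}^2$ is concave with $\phi(w_0)=1$, and the claim is that $\beta_k\phi(w_{k+1})\geq2\sum_{j=0}^k\delta_j$. For $k=0$ we have $w_1=w_0-a_0G_0$, so $\phi(w_1)=1+2\delta_0-1=2\delta_0$.

For $k\geq1$ write $\beta:=\beta_{k-1}$, so that $\beta_k=\beta+\frac1\beta$. The update gives $\beta_k(w_{k+1}-w_0)=\beta(w_k-w_0)-a_kG_k$, that is,
\[
\beta_kw_{k+1}=\beta\Bigl(w_k-\frac{a_kG_k}{\beta}\Bigr)+\frac1\beta\,w_0.
\]
Thus $w_{k+1}$ is a convex combination of $w_k-a_kG_k/\beta$ and $w_0$. By concavity, and expanding the square at the first of these points,
\[
\beta_k\phi(w_{k+1})\geq\beta\Bigl(\phi(w_k)+\frac{2\delta_k}{\beta}-\frac{1}{\beta^2}\Bigr)+\frac1\beta=\beta_{k-1}\phi(w_k)+2\delta_k.
\]
The claim follows by induction.
\end{proof}

Both terms on the left of Property~\ref{key} are nonnegative, so each is at most $\rho^2$. Together with $R\leq\rho$, this gives
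\begin{equation}\label{two}
\norm{w_k-w^*}\leq\rho\quad(0\leq k\leq K+1)\qquad\text{and}\qquad\sum_{k=0}^K\delta_k\leq\frac{\rho^2\beta_K}{2}.
\end{equation}
Consequently there is a constant $L$, which can be chosen independently of $K$, such that
\begin{equation}\label{L}
\norm{g_k}\leq L\quad\text{and}\quad\norm{\gb_k}\leq L\qquad(0\leq k\leq K).
\end{equation}
Indeed, if $g_k\neq0$ then $\norm{g_k}\leq f(x_k+g_k/\norm{g_k})-f(x_k)$, and the real-valued convex function $f$ is continuous, hence bounded on the ball of radius $\rho+1$ about $x^*$. The same holds for $\fb$. Below, $L$ is any number satisfying \eqref{L}; the constant $L$ of \cite{metel} is one such number.

We also need Nesterov's estimate of $\beta_k$ \cite[Lemma 3]{nesterov}, for which we include a proof.

\begin{property}\label{beta}
Let $c:=\frac{1}{1+\sqrt3}$. Then $\beta_k\leq c+\sqrt{2k+1}$ for all $k\geq0$.
\end{property}

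\begin{proof}
Since $c>\frac13$, the inequality $(\beta_k-c)^2\leq2k+1$ holds for $\beta_0=1$ and $\beta_1=2$. For $k\geq1$ we have $2c\beta_k\geq4c>1$, so
\[
(\beta_{k+1}-c)^2=(\beta_k-c)^2+2-\frac{2c\beta_k-1}{\beta_k^2}\leq(\beta_k-c)^2+2.\qedhere
\]
\end{proof}

The convergence theorem now follows from \eqref{mult} and \eqref{two} by averaging.

\begin{theorem}\label{main}
Under Assumptions~\ref{assump}, with $M:=L(\rho+\lambda^*+1)$, the output of Algorithm~\ref{alg} satisfies
\[
f(\xb_{K+1})-f(x^*)\leq\frac{M(R^2+1)}{2(K+1)}\left(\frac{1}{1+\sqrt3}+\sqrt{2K+1}\right)
\]
and
\[
\fb(\xb_{K+1})\leq\frac{M\cdot4\rho}{2(K+1)}\left(\frac{1}{1+\sqrt3}+\sqrt{2K+1}\right).
\]
In particular, these bounds hold with $M$ replaced by $C:=L(2R+\lambda^*+3)$ and $4\rho$ replaced by $4(R+1)^2+1$, which is the statement of \cite[Theorem 1]{metel}.
\end{theorem}

\begin{proof}
By \eqref{L} and \eqref{sub}, the two blocks of $G_k$ satisfy $\norm{g_k+\lambda_k\gb_k}\leq L(1+\lambda_k)$ and $0\leq\fb(x_k)\leq L\norm{x_k-x^*}$. Hence, by \eqref{two},
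\[
\norm{G_k}\leq L\,\norm{[x_k-x^*;\,1+\lambda_k]}=L\,\norm{w_k-w^*+[0;\,1+\lambda^*]}\leq M,
\]
and so $A\geq(K+1)/M$. Jensen's inequality, Property~\ref{gap} with $\lambda^*\fb(x_k)\geq0$, and \eqref{two} give
\[
f(\xb_{K+1})-f(x^*)\leq\frac1A\sum_{k=0}^Ka_k\bigl(f(x_k)-f(x^*)\bigr)\leq\frac1A\sum_{k=0}^K\delta_k\leq\frac{\rho^2}{2}\cdot\frac{\beta_K}{A}.
\]
By \eqref{two}, both $\lambda_0$ and $\lambda_{K+1}$ are within $\rho$ of $\lambda^*$, so Jensen's inequality and \eqref{mult} give
\[
\fb(\xb_{K+1})\leq\frac1A\sum_{k=0}^Ka_k\fb(x_k)=(\lambda_{K+1}-\lambda_0)\frac{\beta_K}{A}\leq2\rho\cdot\frac{\beta_K}{A}.
\]
Both bounds follow, because $\beta_K/A\leq M(c+\sqrt{2K+1})/(K+1)$ by Property~\ref{beta}. Finally, $\rho\leq R+1$ implies $M\leq C$ and $4\rho\leq4(R+1)^2+1$.
\end{proof}

The iteration complexity of \cite[Corollary 1]{metel} is recovered as well, again with smaller constants.

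\begin{corollary}
Let $\epsilon_1,\epsilon_2>0$. Then $f(\xb_{K+1})-f(x^*)\leq\epsilon_1$ and $\fb(\xb_{K+1})\leq\epsilon_2$ whenever
\[
K+1\geq\frac{1+c^2}{2}\,M^2\max\left(\frac{\rho^2}{\epsilon_1},\frac{4\rho}{\epsilon_2}\right)^2.
\]
\end{corollary}

\begin{proof}
The Cauchy--Schwarz inequality gives $c+\sqrt{2K+1}\leq\sqrt{(1+c^2)(2K+2)}$. Substitute this in Theorem~\ref{main}.
\end{proof}

\begin{remark}\label{zero}
This remark is not used above; it shows why the entry $0$ belongs in $\fb$ when $p=0$. Minimize $f(x)=x^2$ over $\RR$ subject to $f_1(x)=x-1\leq0$, so that $x^*=0$, and run Algorithm~\ref{alg} with $f_1$ in place of $\fb$. Then $G_k=[2x_k+\lambda_k;\,1-x_k]$, and $\langle G_k,w_k-w'\rangle=2(x_k-1)^2$ for $w'=[1;-2]$. The proof of Property~\ref{key} uses nothing about $w^*$, so it applies to $w'$. It shows that the iterates are bounded, hence that the $a_k$ are bounded away from zero, and that $\sum_{k=0}^Ka_k(x_k-1)^2=O(\sqrt K)$. The method therefore either halts at the nonoptimal point $1$ or has $\xb_{K+1}\to1$.
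\end{remark}

\section{Conclusion}

The theorem of Metel and Takeda rests on two facts about the update. Each iterate is a convex combination of a subgradient step and the starting point, which bounds the iterates and the objective error together. The multiplier is a scaled sum of past violations, so bounded iterates already imply the feasibility rate. Once a Lagrange multiplier is given, the proof uses only the subgradient inequality, Jensen's inequality, the continuity of convex functions and elementary algebra.

\begin{thebibliography}{9}

\bibitem{dinh}
Dinh, T.L., Mai, N.H.A.: Comparing different subgradient methods for solving convex optimization problems with functional constraints. arXiv:2101.01045 (2021)

\bibitem{fang}
Fang, H., Harvey, N.J.A., Portella, V.S., Friedlander, M.P.: Online mirror descent and dual averaging: keeping pace in the dynamic case. arXiv:2006.02585 (2020)

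\bibitem{jelassi}
Jelassi, S., Defazio, A.: Dual averaging is surprisingly effective for deep learning optimization. arXiv:2010.10502 (2020)

\bibitem{metel}
Metel, M.R., Takeda, A.: Primal-dual subgradient method for constrained convex optimization problems. arXiv:2009.12769 (2020)

\bibitem{nedic}
Nedi\'c, A., Ozdaglar, A.: Subgradient methods for saddle-point problems. J. Optim. Theory Appl. \textbf{142}(1), 205--228 (2009)

\bibitem{nesterov}
Nesterov, Y.: Primal-dual subgradient methods for convex problems. Math. Program. \textbf{120}(1), 221--259 (2009)

\bibitem{orabona}
Orabona, F.: Normalized gradients for all. arXiv:2308.05621 (2023)

\bibitem{rockafellar}
Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{yu}
Yu, H., Neely, M.J.: A primal-dual type algorithm with the $O(1/t)$ convergence rate for large scale constrained convex programs. arXiv:1604.02216 (2016)

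\end{thebibliography}

\end{document}
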